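\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[nohead,margin=1.1in]{geometry}
\usepackage{algorithmic,algorithm}
\allowdisplaybreaks
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\def\E{\mathbb{E}}
\def\B{\mathcal{B}}
\def\eps{\varepsilon}

\begin{document}
\title{On the Optimal Complexity of Data-Driven Stochastic Methods\\
for Nonlinear Ill-Posed Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Data-driven stochastic methods for a system of $n$ ill-posed equations combine two devices: they sample the equations, and they consult a learned model of each equation. We determine how much this combination can achieve. Suppose that the derivatives of the equations are bounded by $L$, that the learned model has accuracy $\eps\le L$, and that the solution satisfies a source condition of order $\nu\in(0,\frac12]$. For small noise levels $\delta$, the minimax number of evaluations of the true equations needed for an order optimal reconstruction is of exact order $\min\{\sqrt n L,\,n\eps\}\,\delta^{-1/(1+2\nu)}$. Thus, in the worst case, the gains from sampling and from learning do not multiply. They do multiply when the learned model has small effective dimension $d$: for $1\le d\le\min\{n,L^2/\eps^2\}$ the exact order is $\sqrt{nd}\,\eps\,\delta^{-1/(1+2\nu)}$. The lower bounds hold for all randomized algorithms, already for linear problems. The upper bounds hold for nonlinear problems under the tangential cone condition with constant below $1/\sqrt2$. They are attained by one method, which knows neither $\eps$ nor $\nu$, stops by the discrepancy principle, and is almost surely order optimal however poor the learned model is.
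\end{abstract}

\section{Introduction}

Let $X$ and $Y$ be real Hilbert spaces, and consider $n$ nonlinear ill-posed equations
\begin{equation}\label{eqn:nonlin}
F_i(x)=y_i^\dag,\qquad i=1,\dots,n,
\end{equation}
with $F_i:\mathcal D(F_i)\subset X\to Y$. We collect them as $F(x)=y^\dag$, where $F=n^{-\frac12}(F_1,\dots,F_n)$ and $y^\dag=n^{-\frac12}(y_1^\dag,\dots,y_n^\dag)\in Y^n$. The available data $y^\delta$ satisfy $\|y^\delta-y^\dag\|\le\delta$ for a known $\delta>0$. In applications such as inverse scattering, each equation describes one experiment, and computing any one of
\[
F_i(x),\qquad F_i'(x)h,\qquad F_i'(x)^*u
\]
requires solving a differential equation. We call each such computation an \emph{evaluation}.

Suppose that we also have an inexpensive model $G=n^{-\frac12}(G_1,\dots,G_n)$ of $F$, learned from training data. Building on the data-driven Landweber iteration of Aspri, Banert, \"Oktem and Scherzer \cite{ABOS} and on the analysis of stochastic gradient descent (SGD) in \cite{JZZ}, Zhou \cite{Zhou} studied the data-driven SGD
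\begin{equation}\label{eqn:dsgd}
x_{k+1}=x_k-\eta_k\big(F_{i_k}'(x_k)^*(F_{i_k}(x_k)-y_{i_k}^\delta)+\lambda_kG_{i_k}'(x_k)^*(G_{i_k}(x_k)-y_{i_k}^\delta)\big),
\end{equation}
with random indices $i_k$. That paper proves the regularizing property. It also derives rates comparable to those of SGD, assuming range invariance conditions and that $F'(x^\dag)$ and $G'(x^\dag)$ share their right singular vectors at the solution $x^\dag$. Its experiments suggest that the learned model saves iterations, but its estimates show no such saving. This raises the question studied here: \emph{how many evaluations can a learned model save a stochastic method?}

Several related questions have been answered. Jin \cite{QJin} obtained order optimal rates for a stochastic method with an \textit{a posteriori} stopping rule, under cone and range invariance conditions and without a learned model. Scherzer, Vu and Yan \cite{SVY} and Gai, Iglesias, Lu and Werner \cite{GILW} replace $F$ by a learned model, whose error must then vanish with the noise. Approximate and learned models have also been used alongside the true one \cite{ASH,Park}. Without a learned model, sharp complexity bounds are known for deterministic methods for one linear equation \cite{Nem}, for randomized methods for linear systems \cite{DEM,Shamir}, and for convex finite sums \cite{LZ,WS}. Optimization with an auxiliary objective whose Hessian is close to the true one is studied in \cite{AS,WMB}. To our knowledge, no earlier result determines what can be gained when every equation comes with its own approximation.

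In this work, we answer the question up to constant factors. Let $L$ bound the derivatives, let $\eps\le L$ be the accuracy of the model, and let $\nu$ be the order of the source condition. In units of $\delta^{-1/(1+2\nu)}$ evaluations, a Krylov method that ignores the model costs $nL$. Sampling can save a factor $\sqrt n$, and preconditioning by the model can save a factor $L/\eps$, so one might hope for the cost $\sqrt n\,\eps$. We show that the optimal cost is instead
\begin{equation}\label{eqn:answer}
\min\big\{\sqrt n\,L,\ n\,\eps,\ \sqrt{nd}\,\eps\big\},
\end{equation}
where $d$ bounds an effective dimension that can be computed from $G$ alone. If $d$ is unrestricted, there is a threshold at $\eps=L/\sqrt n$. Above it the learned model does not improve the worst case cost, and below it sampling does not.

The cost \eqref{eqn:answer} is attained by Algorithm \ref{alg:outer}. For a linear operator $A$, a vector $z$ and $\alpha>0$, write
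\[
H_\alpha=A^*A+\alpha I,\qquad g_\alpha(v)=A^*z-H_\alpha v.
\]
We call $v\in X$ \emph{$\alpha$-admissible} if
\begin{equation}\label{eqn:adm}
\|g_\alpha(v)\|\le\chi\sqrt\alpha\,\|Av-z\|.
\end{equation}
The constants $\tau$, $\chi$ and $t$ are fixed in \eqref{eqn:param} below. Unlike in \eqref{eqn:dsgd}, the model is never fitted to the data. It enters only in line \ref{line:h}, where it supplies the preconditioner and the sampling probabilities of a stochastic gradient solver.

\begin{algorithm}[ht]
\caption{Outer iteration for problem \eqref{eqn:nonlin}.\label{alg:outer}}
\begin{algorithmic}[1]
\STATE Choose an initial guess $x_1$.
\FOR{$k=1,2,\dots$}
\STATE Set $r_k=\|F(x_k)-y^\delta\|$. If $r_k\le\tau\delta$, set $k^*=k$ and return $x_{k^*}$.
\STATE Set $A=F'(x_k)$, $z=y^\delta-F(x_k)+A(x_k-x_1)$, $v=0$ and $\alpha=L_F^2/\chi^2$.
\WHILE{$\|Av-z\|>r_k/\sqrt2$}
\STATE Replace $\alpha$ by $(1-\chi)\alpha$.
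\STATE Find $h$ such that $v+h$ is $\alpha$-admissible (Algorithm \ref{alg:inner}), and replace $v$ by $v+h$.\label{line:h}
\ENDWHILE
\STATE Set $x_{k+1}=(1-t)x_k+t(x_1+v)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

The main new ingredient is the lower bound. It rests on a family of operators that propagate the solution along a tree, and on a potential that measures what an algorithm knows about them. Conditioning Haar matrices on queries is a known tool \cite{DEM}, and so is tracking the posterior variance of a solution; see, e.g., \cite{Pokutta}. The upper bound adapts several known ideas. The outer iteration is a damped iteratively regularized Gauss--Newton method \cite{Bak}, with a parameter choice like that in \cite{KH}. The inner solver is the accelerated variance reduced method of \cite{ZSC} (see also \cite{Katyusha}), combined with preconditioning and leverage score sampling in the spirit of \cite{GOS,AKK}. A logarithmic loss is removed by recursive regularization \cite{AZ,LOZ}, and Theorem \ref{thm:compact} uses deflation \cite{Nic}.

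For a positive definite operator $H$ we write $\|h\|_H^2=\langle h,Hh\rangle$. The letter $c$ denotes constants that depend only on the numbers $\eta_F$, $\tau$ and $\kappa$ introduced below. Section \ref{sec:main} states and discusses the results. Section \ref{sec:conv} proves the error estimates, Section \ref{sec:cost} bounds the number of evaluations, and Section \ref{sec:lower} proves the lower bounds. Section \ref{sec:conc} contains concluding remarks, and three technical proofs are given in Appendix \ref{app}.

\section{Main results and discussions}\label{sec:main}

We begin with the conditions on the problem. Let $x^\dag$ be a solution of \eqref{eqn:nonlin} of minimal distance $\rho=\|x^\dag-x_1\|$ to the initial guess, and let $K=F'(x^\dag)$.

\begin{assumption}\label{ass:sol}
The following hold on the closed ball $\B$ with center $x_1$ and radius $\rho$.
\begin{itemize}
\item[\rm(i)] All $F_i$ and $G_i$ are defined and Fr\'echet differentiable, with $\|F_i'(x)\|\le L_F$ and $\|G_i'(x)\|\le L_G$.
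\item[\rm(ii)] {\rm(Tangential cone condition).} For some $\eta_F\in[0,1/\sqrt2)$ and all $x,\tilde x\in\B$,
\[
\|F(x)-F(\tilde x)-F'(\tilde x)(x-\tilde x)\|\le\eta_F\|F(x)-F(\tilde x)\|.
\]
\end{itemize}
\end{assumption}

\begin{assumption}[Source condition]\label{ass:source}
$x^\dag-x_1=(K^*K)^\nu w$ for some $\nu\in[0,\frac12]$ and $w\in X$.
\end{assumption}

\begin{assumption}[Accuracy of the model]\label{ass:model}
For some $\kappa\ge1$ and $\eps>0$, and all $i$, $x\in\B$ and $h\in X$,
\[
\|F_i'(x)h\|^2\le\kappa\big(\|G_i'(x)h\|^2+\eps^2\|h\|^2\big),\qquad
\|G_i'(x)h\|^2\le\kappa\big(\|F_i'(x)h\|^2+\eps^2\|h\|^2\big).
\]
\end{assumption}

The last two assumptions exclude no problem and no model. Assumption \ref{ass:source} always holds with $\nu=0$ and $\|w\|=\rho$. Assumption \ref{ass:model} always holds, for any prescribed $\kappa$, with $\eps=\max\{L_F,L_G\}$. It holds with $\kappa=2$ if $\|F_i'(x)-G_i'(x)\|\le\eps$.

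Accuracy of the values alone can also suffice. Suppose that, on the concentric ball of radius $\rho+R$, all $F_i$ and $G_i$ satisfy the cone condition with a constant $\eta<1$, and $\|F_i(x)-G_i(x)\|\le\eps_0$. For $x\in\B$ and $\|h\|=R$,
\[
\|F_i'(x)h\|\le(1+\eta)\big(\|G_i(x+h)-G_i(x)\|+2\eps_0\big)\le\tfrac{1+\eta}{1-\eta}\big(\|G_i'(x)h\|+2\eps_0\big).
\]
By symmetry and homogeneity, Assumption \ref{ass:model} holds with $\kappa=2(\frac{1+\eta}{1-\eta})^2$ and $\eps=2\eps_0/R$.

The parameters of Algorithm \ref{alg:outer} are chosen as
\begin{equation}\label{eqn:param}
\tau>\frac{1+\eta_F}{2^{-1/2}-\eta_F},\qquad a=\eta_F+\frac{1+\eta_F}{\tau},\qquad\chi=\frac{1-2a^2}{8},\qquad t=\frac{2^{-1/2}-\eta_F}{20}.
\end{equation}
Then $\tau>1$, $a<2^{-1/2}$ and $0<\chi<\frac18$. We set $\ell=\ln(e+L_F\rho/\delta)$. The first result shows that the error bound depends neither on the model nor on the random indices.

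\begin{theorem}[Convergence and rates]\label{thm:error}
Let Assumptions \ref{ass:sol} and \ref{ass:source} hold. For every choice of admissible vectors in line \ref{line:h}, the iterates of Algorithm \ref{alg:outer} remain in $\B$, the algorithm stops with $k^*\le c\ell$, and
\begin{equation}\label{eqn:rate}
\|x_{k^*}-x^\dag\|\le2\|w\|^{\frac1{1+2\nu}}\big((1+\tau)\delta\big)^{\frac{2\nu}{1+2\nu}}.
\end{equation}
Also for $\nu=0$, we have $x_{k^*}\to x^\dag$ as $\delta\to0^+$, uniformly over the data and over these choices.
\end{theorem}

The model determines the cost. For $x\in\B$ and $\mu>0$, define
\begin{equation}\label{eqn:d}
d_i(x,\mu)=\sup_{h\ne0}\frac{\|G_i'(x)h\|^2+\mu^2\|h\|^2}{\|G'(x)h\|^2+\mu^2\|h\|^2},\qquad d(x,\mu)=\frac1n\sum_{i=1}^nd_i(x,\mu),\qquad d_G=\sup_{x\in\B}d(x,\eps).
\end{equation}
The $d_i$ are block versions of ridge leverage scores, and we call $d_G$ the \emph{effective dimension} of the model. By Lemma \ref{lem:d},
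\begin{equation}\label{eqn:d-bounds}
1\le d_G\le\min\Big\{n,\ 1+L_G^2/\eps^2,\ 1+\sup_{x\in\B}\operatorname{rank}G'(x)\Big\}.
\end{equation}

\begin{theorem}[Upper bound]\label{thm:upper}
Let Assumptions \ref{ass:sol}--\ref{ass:model} hold, and let line \ref{line:h} be carried out by Algorithm \ref{alg:inner}. Then Algorithm \ref{alg:outer} terminates almost surely, and its expected number of evaluations is at most
\[
c\Big(n\ell^3+\sqrt{nd_G}\;\eps\,\big(\|w\|/\delta\big)^{\frac1{1+2\nu}}\Big).
\]
The method uses $\delta$, $\eta_F$, $L_F$ and $\kappa$, but none of $\eps$, $\nu$, $w$ and $\rho$.
\end{theorem}

In particular, $O(\ell^3)$ passes over the equations suffice once $\eps\le(\delta/\|w\|)^{1/(1+2\nu)}$. For $\nu=\frac12$ this requires only a model of accuracy of order $\sqrt\delta$.

Next we show that no method does better. By an \emph{algorithm} we mean any measurable, adaptive and randomized procedure that is given $G$, $x_1$, $y^\delta$ and $\delta$, and that accesses $F$ only through evaluations. All other computations are free. The queries and the output are arbitrary vectors, and no linear span condition is imposed. In all lower bounds, $X$ and $Y$ are infinite dimensional and $x_1=0$.

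\begin{theorem}[Lower bound]\label{thm:lower}
Let $1\le d\le n$, $\eps,W>0$, $\nu\in(0,\frac12]$ and $T\ge0$. For every algorithm there are linear operators $F_i$, $G_i$ with
\[
\|F_i\|,\|G_i\|\le\sqrt d\,\eps,\qquad\|F_i-G_i\|\le\eps,\qquad d_G\le d,
\]
and a solution $x^\dag$ satisfying Assumption \ref{ass:source} with $\|w\|\le W$, for which the following holds. Given the exact data $y^\delta=y^\dag$, either the algorithm uses more than $T$ evaluations in expectation, or its output $\hat x$ satisfies
\begin{equation}\label{eqn:lower}
\E[\|\hat x-x^\dag\|^2]^{\frac12}\ge\frac W2\Big(\frac{\sqrt{nd}\,\eps}{204\,(n+T)}\Big)^{2\nu}.
\end{equation}
\end{theorem}

To combine the two bounds, fix $\eta_F$, $\tau$, $\kappa\ge2$, $\nu\in(0,\frac12]$ and $C_0\ge2(1+\tau)$. Consider all problems satisfying Assumptions \ref{ass:sol}--\ref{ass:model} with $L_F=L_G=L$, accuracy $\eps$, $d_G\le d$ and $\|w\|\le W$. Call an algorithm \emph{order optimal} if its root mean squared error is at most $C_0W^{1/(1+2\nu)}\delta^{2\nu/(1+2\nu)}$ for all these problems and all data of noise level $\delta$. Let $\mathrm{comp}(\delta)$ be the infimum, over order optimal algorithms, of the worst case expected number of evaluations.

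\begin{corollary}[Optimal complexity]\label{cor:main}
Let $0<\eps\le L$ and $1\le d\le\infty$. For all sufficiently small $\delta$,
\[
\mathrm{comp}(\delta)\asymp\min\big\{\sqrt n\,L,\ n\,\eps,\ \sqrt{nd}\,\eps\big\}\,\big(W/\delta\big)^{\frac1{1+2\nu}},
\]
where the implied constants are independent of $n$, $L$, $\eps$, $d$, $W$ and $\delta$.
\end{corollary}

The factor $\sqrt nL$ is attained without a model, by taking $G=0$ and $\eps=L$. The factor $n\eps$ is attained without sampling; see Remark \ref{rem:det}. For $d=\infty$, therefore, no algorithm improves by more than a constant on the better of these two strategies. Moreover, a model of fixed accuracy never improves the worst case exponent of $\delta$.

The model in Theorem \ref{thm:lower} has a rank that grows with $T$. For a fixed model of low rank, such as the autoencoders proposed in \cite{Zhou}, the two gains eventually multiply in full. The resulting order is optimal for each individual compact linear model.

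\begin{theorem}[Low rank and compact models]\label{thm:compact}\leavevmode
\begin{itemize}
\item[\rm(i)] Let Assumptions \ref{ass:sol}--\ref{ass:model} hold, and let $Q$ be a known orthogonal projection of rank $N$ with $\|G_i'(x)(I-Q)\|\le\eps$ for all $i$ and $x\in\B$. Then Algorithm \ref{alg:outer} can be carried out with an expected number of evaluations at most
\[
c\Big(n\ell^3+nN\ell+\sqrt n\,\eps\,\big(\|w\|/\delta\big)^{\frac1{1+2\nu}}\Big).
\]
\item[\rm(ii)] Let $G_1,\dots,G_n$ be any compact linear operators, and let $\eps$, $W$, $\nu$, $T$ be as in Theorem \ref{thm:lower}. For every algorithm there are linear $F_i$ with $\|F_i-G_i\|\le\eps$, and a solution with $\|w\|\le W$, for which the alternative of Theorem \ref{thm:lower} holds with $\sqrt n\,\eps/2$ in place of $\sqrt{nd}\,\eps$.
\end{itemize}
\end{theorem}

\begin{remark}
Theorem \ref{thm:error} needs no range invariance, no stochastic range invariance, no common singular vectors and no smallness of $\|w\|$, all of which are used for the rates in \cite{Zhou}. Our condition $\eta_F<1/\sqrt2$ includes the classical range $\eta_F<\frac12$ of \cite{HNS}. It is more restrictive than the condition $\eta_F<1$ under which \cite{Zhou} proves convergence.
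\end{remark}

\begin{remark}
Accuracy alone does not make the iteration \eqref{eqn:dsgd} converge to $x^\dag$. Let $n=1$, $F(p,q)=(p,0)$ and $G(p,q)=(p,\eps(p+q))$ on $\mathbb R^2$, with $0<\eps^2\le\frac12$. Let $x_1=0$ and $y^\delta=x^\dag=(1,0)$. If $\eta_k,\lambda_k>0$ and $\eta_k(1+\lambda_k)\le1$, induction gives $p_k\le1$ and $p_k+q_k\ge0$. Hence $q_{k+1}=q_k-\eta_k\lambda_k\eps^2(p_k+q_k)$ is nonincreasing, and $q_3<0$. The structural hypotheses of \cite{Zhou} exclude this example, whereas Theorem \ref{thm:error} covers it.
\end{remark}

\section{Convergence and convergence rates}\label{sec:conv}

In this section we prove Theorem \ref{thm:error}. All arguments are deterministic. We repeatedly use the following consequence of the cone condition: for $x,\tilde x\in\B$,
\begin{equation}\label{eqn:equiv}
(1-\eta_F)\|F(x)-F(\tilde x)\|\le\|F'(\tilde x)(x-\tilde x)\|\le(1+\eta_F)\|F(x)-F(\tilde x)\|.
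\end{equation}
We start with a standard stability estimate on the ball.

\begin{lemma}\label{lem:stab}
Let Assumptions \ref{ass:sol} and \ref{ass:source} hold. For every $u\in\B$,
\begin{equation}\label{eqn:stab}
\|u-x^\dag\|^2+\big(\rho^2-\|u-x_1\|^2\big)\le4\|w\|^{\frac2{1+2\nu}}\|F(u)-y^\dag\|^{\frac{4\nu}{1+2\nu}}.
\end{equation}
Moreover, if $u_j\in\B$ and $F(u_j)\to y^\dag$, then $u_j\to x^\dag$.
\end{lemma}
\begin{proof}
The left side of \eqref{eqn:stab} equals $\Theta:=2\langle x^\dag-x_1,x^\dag-u\rangle$, and $\|u-x^\dag\|^2\le\Theta$. The interpolation inequality and \eqref{eqn:equiv} give
\[
\Theta\le2\|w\|\,\|u-x^\dag\|^{1-2\nu}\|K(u-x^\dag)\|^{2\nu}\le2^{1+2\nu}\|w\|\,\Theta^{\frac12-\nu}\|F(u)-y^\dag\|^{2\nu},
\]
which implies \eqref{eqn:stab}. Now let $\bar u\in\B$ be a weak cluster point of $(u_j)$. By \eqref{eqn:equiv}, $K(\bar u-x^\dag)=0$. By \eqref{eqn:equiv} again, the midpoint of $\bar u$ and $x^\dag$ solves \eqref{eqn:nonlin}. Unless $\bar u=x^\dag$, its distance to $x_1$ is less than $\rho$, which is impossible. Thus $u_j\rightharpoonup x^\dag$, and $\|u_j-x^\dag\|^2\le2\langle x^\dag-x_1,x^\dag-u_j\rangle\to0$.
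\end{proof}

\subsection{The linearized problem}

Fix an outer step with $x_k\in\B$ and $r_k>\tau\delta$. For $v\in X$ and $u=x_1+v$,
\begin{equation}\label{eqn:linres}
Av-z=F(x_k)-y^\delta+A(u-x_k).
\end{equation}
For $v^\dag=x^\dag-x_1$, the cone condition therefore gives
\begin{equation}\label{eqn:feas}
\|Av^\dag-z\|\le\delta+\eta_F(r_k+\delta)\le ar_k.
\end{equation}
Since $\|A\|\le L_F$, the vector $v=0$ is admissible for the initial value of $\alpha$. Hence, whenever line \ref{line:h} is reached, the current $v$ is admissible for the previous value $\alpha/(1-\chi)$. The next lemma shows that it is a good starting point.

\begin{lemma}\label{lem:warm}
Let $v$ be $\frac{\alpha}{1-\chi}$-admissible, and set $D=\|g_\alpha(v)\|_{H_\alpha^{-1}}$. For every $h\in X$:
\begin{itemize}
\item[\rm(i)] if $\|g_\alpha(v+h)\|\le\frac14\sqrt\alpha D$, then $v+h$ is $\alpha$-admissible;
\item[\rm(ii)] if $v+h$ is $\alpha$-admissible, then $\|A(v+h)-z\|\ge(1-3\chi)\|Av-z\|$.
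\end{itemize}
\end{lemma}
\begin{proof}
Let $s=\|Av-z\|$ and $s^+=\|A(v+h)-z\|$. We have
\[
g_\alpha(v)=(1-\chi)g_{\alpha/(1-\chi)}(v)+\chi A^*(z-Av).
\]
Since $\|H_\alpha^{-1/2}\|\le\alpha^{-1/2}$ and $\|H_\alpha^{-1/2}A^*\|\le1$, it follows that $D\le2\chi s$. Further, $H_\alpha h=g_\alpha(v)-g_\alpha(v+h)$, so $\|Ah\|\le\|h\|_{H_\alpha}\le D+\alpha^{-1/2}\|g_\alpha(v+h)\|$. Consequently,
\[
s^+\ge(1-2\chi)s-\alpha^{-\frac12}\|g_\alpha(v+h)\|.
\]
In case (i), $\alpha^{-1/2}\|g_\alpha(v+h)\|\le\frac12\chi s$. Then $s^+\ge s/2$, and \eqref{eqn:adm} follows. In case (ii), $(1+\chi)s^+\ge(1-2\chi)s$, which gives the claim.
\end{proof}

The next result explains the test \eqref{eqn:adm}. It certifies that $x_1+v$ lies in $\B$, although the radius $\rho$ is unknown.

\begin{prop}\label{prop:inner}
Let Assumptions \ref{ass:sol} and \ref{ass:source} hold, $x_k\in\B$ and $r_k>\tau\delta$. After every execution of line \ref{line:h},
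\begin{equation}\label{eqn:alpha}
x_1+v\in\B\qquad\text{and}\qquad\alpha\ge\frac{\chi}{648}\big(r_k/\|w\|\big)^{\frac2{1+2\nu}}.
\end{equation}
In particular, $\alpha\ge\frac\chi{648}(\delta/\rho)^2$, and the while loop ends after at most $c\ell$ passes.
\end{prop}
\begin{proof}
Let $s=\|Av-z\|$ for the new $v$. The loop condition and Lemma \ref{lem:warm}(ii) give $s\ge(1-3\chi)r_k/\sqrt2$. Thus $r_k\le\frac73s$ and
\[
a^2r_k^2\le\frac{1-8\chi}{1-6\chi}s^2\le(1-2\chi)s^2.
\]
The functional $\mathcal J(v)=\|Av-z\|^2+\alpha\|v\|^2$ exceeds its minimum by $\|g_\alpha(v)\|_{H_\alpha^{-1}}^2\le\chi^2s^2$. Hence $\mathcal J(v)\le\mathcal J(v^\dag)+\chi^2s^2$, and \eqref{eqn:feas} yields
\begin{equation}\label{eqn:cert}
\chi s^2\le(1-\chi^2)s^2-a^2r_k^2\le\alpha\big(\rho^2-\|v\|^2\big).
\end{equation}
So $u=x_1+v\in\B$. By \eqref{eqn:equiv} and \eqref{eqn:linres},
\[
\|F(u)-y^\dag\|\le(1-\eta_F)^{-1}\|A(u-x_k)\|+r_k+\delta\le4(s+r_k)+2r_k\le18s.
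\]
Inserting \eqref{eqn:stab} into \eqref{eqn:cert} gives $\chi s^2\le72\,\alpha\|w\|^{2/(1+2\nu)}s^{4\nu/(1+2\nu)}$. Since $s\ge r_k/3$, this proves \eqref{eqn:alpha}. The last assertion follows from the case $\nu=0$, $\|w\|=\rho$, because $\alpha$ decreases geometrically from $L_F^2/\chi^2$.
\end{proof}

\subsection{The nonlinear iteration}

\begin{proof}[Proof of Theorem \ref{thm:error}]
Let $x_k\in\B$ and $r_k>\tau\delta$. By Proposition \ref{prop:inner}, the while loop ends with $u=x_1+v\in\B$; this is also true if the loop is not entered. By convexity, $x_{k+1}\in\B$. Set
\[
p=F(x_k)-y^\delta,\qquad q=A(u-x_k),\qquad\Delta=F(x_{k+1})-F(x_k).
\]
By \eqref{eqn:linres}, $\|p+q\|\le\|p\|/\sqrt2$. Therefore
\[
\tfrac14\|p\|\le\|q\|\le(1+2^{-\frac12})\|p\|,\qquad-2\langle p,q\rangle\ge\tfrac12\|p\|^2+\|q\|^2\ge\sqrt2\,\|p\|\|q\|.
\]
The cone condition reads $\|\Delta-tq\|\le\eta_F\|\Delta\|$. Squaring and completing the square gives $\|(1-\eta_F^2)\Delta-tq\|\le\eta_Ft\|q\|$. Hence
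\[
(1-\eta_F^2)\langle p,\Delta\rangle\le-t\big(2^{-\frac12}-\eta_F\big)\|p\|\|q\|=-20t^2\|p\|\|q\|,
\]
and so $\langle p,\Delta\rangle\le-20t^2\|p\|\|q\|$. Since $(1+2^{-1/2})(1-2^{-1/2})^{-2}<20$, we also have
\[
\|\Delta\|^2\le(1-\eta_F)^{-2}t^2\|q\|^2\le20t^2\|p\|\|q\|.
\]
Together these give
\begin{equation}\label{eqn:decay}
r_{k+1}^2=\|p+\Delta\|^2\le r_k^2-20t^2\|p\|\|q\|\le(1-5t^2)r_k^2.
\end{equation}
As $r_1\le L_F\rho+\delta$, the algorithm stops with $k^*\le c\ell$. Finally, $x_{k^*}\in\B$ and $\|F(x_{k^*})-y^\dag\|\le(1+\tau)\delta$, so Lemma \ref{lem:stab} gives \eqref{eqn:rate} and the uniform convergence.
\end{proof}

\section{The number of evaluations}\label{sec:cost}

In this section we construct the inner solver and prove Theorem \ref{thm:upper}. Fix $x_k\in\B$, and abbreviate $A_i=F_i'(x_k)$, $M_i=G_i'(x_k)$, $M=G'(x_k)$, $d_i(\mu)=d_i(x_k,\mu)$ and $d(\mu)=d(x_k,\mu)$. Thus $A^*A=\frac1n\sum_iA_i^*A_i$ and $M^*M=\frac1n\sum_iM_i^*M_i$. The number $\mu$ serves as a guess for the unknown $\eps$.

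\begin{lemma}\label{lem:d}
The function $d$ is continuous on $(0,\infty)$, and $1\le d(\mu)\le\min\{n,\,1+L_G^2/\mu^2,\,1+\operatorname{rank}M\}$.
\end{lemma}
\begin{proof}
For fixed $h$, the quotients in \eqref{eqn:d} are positive and have mean one over $i$. Thus $d\ge1$ and $d_i\le n$. Multiplying $\mu$ by $s\ge1$ changes each quotient by a factor in $[s^{-2},s^2]$, which gives continuity. Finally,
\[
d_i(\mu)\le1+\|M_i(M^*M+\mu^2I)^{-\frac12}\|^2\le1+L_G^2/\mu^2.
\]
Bounding the operator norm by the Hilbert--Schmidt norm and averaging gives $d(\mu)\le1+\operatorname{tr}\big(M^*M(M^*M+\mu^2I)^{-1}\big)\le1+\operatorname{rank}M$.
\end{proof}

\subsection{A data-driven stochastic solver}

We need the following version of the method in \cite{ZSC}. The procedure and the proof are given in Appendix \ref{app:vr}.

\begin{lemma}\label{lem:vr}
Let $H$ and $P$ be bounded, self-adjoint and coercive operators on a Hilbert space. Let $\hat H$ be a random bounded linear operator with finitely many values and $\E[\hat H]=H$. For any $\sigma,\Lambda>0$ and any vector $g$, the procedure in Appendix \ref{app:vr} returns a vector $h$ after at most $c(1+\sqrt{\Lambda/(n\sigma)})$ epochs. Each epoch applies $H$ once, and applies $P^{-1}$ and an independent copy of $\hat H$ $n$ times each. If
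\begin{equation}\label{eqn:vr-cond}
\sigma P\le H\qquad\text{and}\qquad\E[\|\hat Hv\|_{P^{-1}}^2]\le\Lambda\|v\|_H^2\quad\text{for all }v,
\end{equation}
then $\E[\|h-H^{-1}g\|_H^2]^{\frac12}\le\frac1{64}\|g\|_{H^{-1}}$.
\end{lemma}

The next result is the only place where the accuracy of the model is used in the proof of Theorem \ref{thm:upper}.

\begin{prop}\label{prop:solver}
Let Assumptions \ref{ass:sol}(i) and \ref{ass:model} hold. For $\mu,\beta>0$ and $g\in X$ there is a randomized routine $\mathcal S(\mu,\beta,g)$ that uses at most $c(n+\mu\sqrt{nd(\mu)/\beta})$ evaluations. If $\mu\ge\eps$, its output $h$ satisfies
\begin{equation}\label{eqn:solver}
\E[\|h-H_\beta^{-1}g\|_{H_\beta}^2]^{\frac12}\le\tfrac1{64}\|g\|_{H_\beta^{-1}}.
\end{equation}
\end{prop}
\begin{proof}
Write $d_i=d_i(\mu)$ and $d=d(\mu)$. We apply Lemma \ref{lem:vr} with $H=H_\beta$ and
\[
P=M^*M+(\mu^2+\beta)I,\qquad\hat H=\frac d{d_i}A_i^*A_i+\beta I\quad\text{with probability }\frac{d_i}{nd},
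\]
and with $\Lambda=2\kappa d$ and $\sigma^{-1}=2\kappa(1+\mu^2/\beta)$. Then $\E[\hat H]=H_\beta$. An epoch costs $4n$ evaluations, and $d\le n$, which gives the stated cost.

Let $\mu\ge\eps$. Averaging the second inequality of Assumption \ref{ass:model} over $i$ gives
\[
P\le\kappa A^*A+(2\kappa\mu^2+\beta)I\le\sigma^{-1}H_\beta.
\]
The first inequality gives $A_i^*A_i\le\kappa(M_i^*M_i+\mu^2I)\le\kappa d_iP$, that is, $\|P^{-1/2}A_i^*\|^2\le\kappa d_i$. Therefore
\[
\E[\|\hat Hv\|_{P^{-1}}^2]\le2\sum_{i=1}^n\frac{d_i}{nd}\,\frac{d^2}{d_i^2}\,\kappa d_i\|A_iv\|^2+2\beta\|v\|^2=2\kappa d\|Av\|^2+2\beta\|v\|^2\le\Lambda\|v\|_{H_\beta}^2.
\]
This verifies \eqref{eqn:vr-cond}.
\end{proof}

\subsection{Passing the admissibility test}

The estimate \eqref{eqn:solver} controls $g-H_\beta h$ in the $H_\beta^{-1}$ norm, while the test \eqref{eqn:adm} uses the norm of $X$. Simply repeating $\mathcal S$ would bridge this gap at the price of a logarithmic factor. Algorithm \ref{alg:inner} avoids that factor by using increasing shifts. It also doubles its budget until the test is passed, so that $\eps$ need not be known. The numbers $\mu_j$ exist by Lemma \ref{lem:d}.

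\begin{algorithm}[ht]
\caption{Data-driven stochastic solver for line \ref{line:h} of Algorithm \ref{alg:outer}.\label{alg:inner}}
\begin{algorithmic}[1]
\STATE Set $\beta_s=4^s\alpha$ for $s\ge0$, and let $S$ be the least positive integer with $\beta_S\ge L_F^2$.
\FOR{$j=0,1,\dots$}
\STATE Let $\mu_j$ be the largest $\mu$ with $\mu^2d(\mu)\le4^jS^2n\alpha$, and set $f_0=g_\alpha(v)$.
\STATE For $s=0,\dots,S-1$, compute $h_s=\mathcal S(\mu_j,\beta_s,f_s)$ and $f_{s+1}=f_s-H_{\beta_s}h_s$.
\STATE Set $h=h_0+\dots+h_{S-1}$. If $v+h$ is $\alpha$-admissible, return $h$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{prop}\label{prop:cost}
Let Assumptions \ref{ass:sol}(i) and \ref{ass:model} hold, and let $v$ be $\frac\alpha{1-\chi}$-admissible. Then Algorithm \ref{alg:inner} terminates almost surely, and it uses at most $c(nS+\eps\sqrt{nd_G/\alpha})$ evaluations in expectation.
\end{prop}
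\begin{proof}
First consider a trial $j$ with $\mu_j\ge\eps$, and let $D=\|f_0\|_{H_\alpha^{-1}}$. We have
\[
\|f_{s+1}\|_{H_{\beta_{s+1}}^{-1}}\le\|f_{s+1}\|_{H_{\beta_s}^{-1}}=\|h_s-H_{\beta_s}^{-1}f_s\|_{H_{\beta_s}}.
\]
Applying \eqref{eqn:solver} conditionally on $f_s$, we obtain
\[
\E[\|f_s\|_{H_{\beta_s}^{-1}}^2]^{\frac12}\le64^{-s}D,\qquad\E[\|h_s\|_{H_{\beta_s}}^2]^{\frac12}\le2\cdot64^{-s}D.
\]
By construction,
\[
g_\alpha(v+h)=f_0-H_\alpha h=f_S+\sum_{s=1}^{S-1}(\beta_s-\alpha)h_s.
\]
Here $\beta_s\|h_s\|\le\sqrt{\beta_s}\|h_s\|_{H_{\beta_s}}$. Also $\|f_S\|\le\sqrt{2\beta_S}\|f_S\|_{H_{\beta_S}^{-1}}$, since $\|A\|^2\le\beta_S$. Hence
\[
\E[\|g_\alpha(v+h)\|^2]^{\frac12}\le2\sqrt\alpha D\sum_{s\ge1}32^{-s}\le\tfrac18\sqrt\alpha D.
\]
By Markov's inequality and Lemma \ref{lem:warm}(i), the trial fails with probability at most $\frac14$, independently of the earlier trials.

By Proposition \ref{prop:solver}, trial $j$ always costs at most
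\[
c\sum_{s=0}^{S-1}\Big(n+2^{-s}\mu_j\sqrt{nd(\mu_j)/\alpha}\Big)\le c\,2^jnS.
\]
Let $j_0\ge0$ be the least integer with $\eps^2d_G\le4^{j_0}S^2n\alpha$. Since $d(\eps)\le d_G$, we have $\mu_j\ge\eps$ for all $j\ge j_0$. Thus trial $j_0+i$ is reached with probability at most $4^{-i}$, and the expected total cost is at most $c\,2^{j_0}nS$. The minimality of $j_0$ gives $2^{j_0}nS\le nS+2\eps\sqrt{nd_G/\alpha}$.
\end{proof}

\subsection{The total cost}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
By Theorem \ref{thm:error} and Proposition \ref{prop:inner}, there are at most $c\ell^2$ calls of Algorithm \ref{alg:inner}, and $S\le c\ell$ in each of them. The work outside these calls is at most $cn\ell^2$ evaluations. We apply Proposition \ref{prop:cost} to each call, conditionally on the past. This gives almost sure termination, and it bounds the expected total cost by
\[
cn\ell^3+c\,\eps\sqrt{nd_G}\;\E\Big[\sum_{\text{calls}}\alpha^{-\frac12}\Big].
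\]
Within one outer step the values of $\alpha$ decrease geometrically and obey \eqref{eqn:alpha}. For $k<k^*$, the residuals $r_k$ decrease geometrically by \eqref{eqn:decay} and exceed $\delta$. Since $\frac1{1+2\nu}\ge\frac12$, on every path
\[
\sum_{\text{calls}}\alpha^{-\frac12}\le c\sum_{k<k^*}\big(\|w\|/r_k\big)^{\frac1{1+2\nu}}\le c\big(\|w\|/\delta\big)^{\frac1{1+2\nu}}.\qedhere
\]
\end{proof}

\begin{remark}\label{rem:det}
For $\mu\ge\eps$, the operator $P$ in Proposition \ref{prop:solver} satisfies $\sigma P\le H_\beta\le\kappa P$. Hence $c(1+\mu/\sqrt\beta)$ steps of the conjugate gradient method with preconditioner $P$ also achieve \eqref{eqn:solver}. This is Proposition \ref{prop:solver} with $n$ in place of $d(\mu)$. It gives a deterministic method that satisfies Theorem \ref{thm:upper} with $n$ in place of $d_G$.
\end{remark}

For Theorem \ref{thm:compact}(i) we use another routine, constructed in Appendix \ref{app:defl}.

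\begin{lemma}\label{lem:defl}
Under the assumptions of Theorem \ref{thm:compact}(i), and after $2nN$ evaluations at $x_k$, Proposition \ref{prop:solver} holds with $1$ in place of $d(\mu)$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:compact}(i)]
Use this routine, and replace $d(\mu)$ and $d_G$ by $1$ in Algorithm \ref{alg:inner}, Proposition \ref{prop:cost} and the proof of Theorem \ref{thm:upper}. The additional cost is at most $2nNk^*\le cnN\ell$.
\end{proof}

\section{Lower bounds}\label{sec:lower}

In this section we prove Theorem \ref{thm:lower}. The solution will be spread over many levels. Each level is obtained from the previous one by $m\approx d$ unknown orthogonal maps, which belong to $m$ different equations. We show that one evaluation advances an algorithm by only $O(1/m)$ levels on average.

\subsection{A random family of problems}

Set
\[
m=\lfloor d\rfloor,\qquad p=\lfloor n/m\rfloor,\qquad T'=\lfloor4T\rfloor,\qquad J=\lceil4+72T/n\rceil.
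\]
Then $m\ge d/2$, $pm\ge n/2$ and $J\le72(n+T)/n$. Choose an integer $N_0>T'$ so large that
\begin{equation}\label{eqn:vartheta}
\vartheta:=\frac{T'+1}{N_0-T'}\le\frac1{mJ2^J}.
\end{equation}
For $q=1,\dots,p$ and $j=0,\dots,J-1$, let $V_{q,j}$ be a Euclidean space of dimension $N_0m^{j+1}$. Split it into $m$ orthogonal blocks $V_{q,j}^1,\dots,V_{q,j}^m$ of dimension $N_0m^j$. We identify the orthogonal sum $V=\bigoplus_{q,j}V_{q,j}$ with a subspace of $X$ and with a subspace of $Y$, and we extend operators on $V$ by zero. Let $\Pi_{q,i}$ be the orthogonal projection onto $\bigoplus_jV_{q,j}^i$.

For $j\ge1$, draw independent Haar distributed orthogonal maps $U_{q,j}^i:V_{q,j-1}\to V_{q,j}^i$. Then
\[
\Sigma_{q,j}=m^{-\frac12}\sum_{i=1}^mU_{q,j}^i:V_{q,j-1}\to V_{q,j}
\]
is an isometry. Let $\Sigma:V\to V$ act as $\Sigma_{q,j}$ on $V_{q,j-1}$, and as zero on $V_{q,J-1}$. We index $pm$ of the equations by the pairs $(q,i)$, and define
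\begin{equation}\label{eqn:hard}
F_{q,i}=\frac{\eps\sqrt m}2\,\Pi_{q,i}(I-\Sigma),\qquad G_{q,i}=\frac{\eps\sqrt m}2\,\Pi_{q,i}.
\end{equation}
For the other indices, both operators are zero. If $m=1$, we take $G=0$ instead. Finally, fix unit vectors $v_{q,0}\in V_{q,0}$, and set
\[
v_{q,j}=\Sigma_{q,j}\cdots\Sigma_{q,1}v_{q,0},\qquad x^\dag=\gamma\sum_{q=1}^p\sum_{j=0}^{J-1}v_{q,j},\qquad\omega=\frac\eps2\sqrt{\frac mn}.
\]
The $v_{q,j}$ are orthonormal, and we choose the number $\gamma>0$ so that
\begin{equation}\label{eqn:normx}
\|x^\dag\|=\gamma\sqrt{pJ}=W\Big(\frac\omega J\Big)^{2\nu}\ge W\Big(\frac{\sqrt{nd}\,\eps}{204(n+T)}\Big)^{2\nu}.
\end{equation}

\begin{lemma}\label{lem:family}
Every realization satisfies the conditions on $F$, $G$ and $x^\dag$ in Theorem \ref{thm:lower}. The model $G$ and the data $y^\dag=Fx^\dag$ do not depend on the maps $U_{q,j}^i$.
\end{lemma}
\begin{proof}
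The operator $\sqrt m\,\Pi_{q,i}\Sigma$ is the direct sum over $j$ of the maps $U_{q,j}^i$, so it has norm one. Thus $\|F_{q,i}\|\le\frac\eps2(\sqrt m+1)\le\eps\sqrt m$. For $m=1$ this gives all the norm bounds, and $d_G=1$. For $m\ge2$ we have $\|F_{q,i}-G_{q,i}\|=\eps/2$ and $\|G_{q,i}\|=\eps\sqrt m/2$, so $d_G\le1+m/4\le d$ by Lemma \ref{lem:d}.

By telescoping, $(I-\Sigma)x^\dag=\gamma\sum_qv_{q,0}$, so the data are deterministic. Since $\sum_{q,i}\Pi_{q,i}=I$ on $V$, the restriction of $F^*F$ to $V$ is $B=\omega^2(I-\Sigma)^*(I-\Sigma)$. It is invertible because $\Sigma$ is nilpotent. Hence $x^\dag$ is the solution of minimal norm. From $\Sigma^*v_{q,j}=v_{q,j-1}$ for $j\ge1$ and $\Sigma^*v_{q,0}=0$, we obtain
\[
x^\dag=(I-\Sigma)^*\zeta,\qquad\zeta=\gamma\sum_{q,j}(J-j)v_{q,j}.
\]
Thus $\|B^{-1/2}x^\dag\|=\|\zeta\|/\omega\le(J/\omega)\|x^\dag\|$. By interpolation, $w=B^{-\nu}x^\dag$ satisfies $\|w\|\le(J/\omega)^{2\nu}\|x^\dag\|=W$.
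\end{proof}

\subsection{The information in one evaluation}

Fix a deterministic algorithm that makes exactly $T'$ evaluations. An evaluation of $F_{q,i}$ is determined by $J-1$ \emph{elementary queries} $h\mapsto U_{q,j}^ih$, one for each $j\ge1$. An evaluation of $F_{q,i}^*$ is determined by elementary queries $u\mapsto(U_{q,j}^i)^*u$. We reveal their answers one at a time, in the order $j=J-1,\dots,1$. The \emph{history} is the list of all answers revealed so far.

For each of the random maps $U$, let $\mathcal K_U$ be the span of the vectors $h$ for which $Uh$ has been revealed and of the revealed vectors $U^*u$. The history determines $U$ on $\mathcal K_U$. The next lemma is a two-sided version of a known fact, cf.\ \cite[Theorem 3.1]{DEM}; see Appendix \ref{app:haar} for the proof.

\begin{lemma}\label{lem:haar}
Given the history, the maps $U_{q,j}^i$ are independent. The restriction of each such $U$ to $\mathcal K_U^\perp$ is a Haar distributed orthogonal map onto $(U\mathcal K_U)^\perp$.
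\end{lemma}

Here the complements are taken in the domain and in the range of $U$. We denote conditional expectations given the history by a bar. By Lemma \ref{lem:haar}, $\bar U$ equals $U$ on $\mathcal K_U$ and vanishes on $\mathcal K_U^\perp$. Conditional independence gives
\begin{equation}\label{eqn:post}
\bar v_{q,j}=\bar\Sigma_{q,j}\cdots\bar\Sigma_{q,1}v_{q,0}.
\end{equation}
Each $\bar\Sigma_{q,j}$ is a contraction, and its rank is at most $\sum_i\dim\mathcal K_{U_{q,j}^i}\le T'$. We measure the progress in group $q$ by the potential
\[
\Phi_q=\sum_{j=0}^{J-1}2^j\|\bar v_{q,j}\|^2.
\]
Initially $\Phi_q=1$, and always $\Phi_q\ge1$.

\begin{prop}\label{prop:step}
An evaluation of equation $(q,i)$ leaves $\Phi_{q'}$ unchanged for $q'\ne q$. Given the history before the evaluation, the expected new value of $\Phi_q$ is at most $(1+3/m)\Phi_q$.
\end{prop}
\begin{proof}
The first assertion follows from \eqref{eqn:post}. We drop the index $q$, and consider one elementary query to $U=U_l^i$. All expectations are conditional on the history before this query. Let $\Delta\bar U$ and $\Delta\bar v_j$ be the resulting increments. By \eqref{eqn:post}, $\Delta\bar v_j=0$ for $j<l$, and
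\begin{equation}\label{eqn:incr}
\Delta\bar v_j=m^{-\frac12}\,\bar\Sigma_j\cdots\bar\Sigma_{l+1}(\Delta\bar U)\bar v_{l-1}\qquad\text{for }j\ge l.
\end{equation}
These are martingale increments, so $\|\bar v_j\|^2$ increases in expectation by $\E[\|\Delta\bar v_j\|^2]$. We use the following fact. If $\xi$ is uniform on the unit sphere of a space of dimension at least $N_0-T'$, and $C$ is a fixed contraction of rank at most $T'+1$, then
\begin{equation}\label{eqn:sphere}
\E[\|C\xi\|^2]\le\|C\|_{\rm HS}^2/(N_0-T')\le\vartheta.
\end{equation}

\emph{A query $Uh$.} If $h\in\mathcal K_U$, nothing changes. Otherwise let $h'$ be the normalized component of $h$ orthogonal to $\mathcal K_U$. Then $\Delta\bar U=\langle h',\cdot\rangle\xi$, where $\xi=Uh'$ is uniform on the unit sphere of $(U\mathcal K_U)^\perp$. For $j=l$, \eqref{eqn:incr} gives $\|\Delta\bar v_l\|^2\le m^{-1}\|\bar v_{l-1}\|^2$. For $j>l$, it gives $\E[\|\Delta\bar v_j\|^2]\le\E[\|\bar\Sigma_{l+1}\xi\|^2]\le\vartheta$, by \eqref{eqn:sphere}.

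\emph{A query $U^*u$.} If $u\in U\mathcal K_U$, nothing changes. Otherwise let $u'$ be the normalized component of $u$ orthogonal to $U\mathcal K_U$. Then $\Delta\bar U=\langle\xi,\cdot\rangle u'$, where $\xi=U^*u'$ is uniform on the unit sphere of $\mathcal K_U^\perp$. For all $j\ge l$, we get $\E[\|\Delta\bar v_j\|^2]\le\E[\langle\xi,\bar v_{l-1}\rangle^2]\le\vartheta$.

In both cases, $\Phi$ increases in expectation by at most $2^lm^{-1}\|\bar v_{l-1}\|^2+2^J\vartheta$. The levels are revealed in decreasing order, so $\bar v_{l-1}$ still has the value that it had before the evaluation. Summing over $l$ and using \eqref{eqn:vartheta}, the expected increase during the whole evaluation is at most
\[
\frac2m\Phi+J2^J\vartheta\le\frac2m\Phi+\frac1m\le\frac3m\Phi.\qedhere
\]
\end{proof}

Taking logarithms allows us to add up the progress over the groups, however the algorithm divides its evaluations among them.

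\begin{corollary}\label{cor:risk}
The output $\hat x$ of the algorithm satisfies $\E[\|\hat x-x^\dag\|^2]\ge\frac12\|x^\dag\|^2$, where the expectation is over the random maps.
\end{corollary}
\begin{proof}
By Proposition \ref{prop:step} and Jensen's inequality, each evaluation increases $\E[\sum_q\ln\Phi_q]$ by at most $3/m$. At the end, therefore,
\[
\E\Big[\frac1p\sum_{q=1}^p\log_2\Phi_q\Big]\le\frac{3T'}{pm\ln2}\le\frac{36T}n.
\]
Write $\log_2\Phi_q=b+f$ with an integer $b\ge0$ and $f\in[0,1)$. Since $\|\bar v_{q,j}\|^2\le\min\{1,2^{-j}\Phi_q\}$ and $2^f\le1+f$,
\[
\sum_j\|\bar v_{q,j}\|^2\le b+1+2^f\le2+\log_2\Phi_q.
\]
The conditional mean $\bar x=\gamma\sum_{q,j}\bar v_{q,j}$ of $x^\dag$ is an orthogonal sum. Hence
\[
\E[\|\bar x\|^2]\le\gamma^2p\,(2+36T/n)\le\tfrac12\gamma^2pJ=\tfrac12\|x^\dag\|^2.
\]
The output is a function of the final history, so $\E[\|\hat x-x^\dag\|^2]\ge\E[\|\bar x-x^\dag\|^2]=\|x^\dag\|^2-\E[\|\bar x\|^2]$.
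\end{proof}

\subsection{Proofs of the lower bounds}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Suppose that a randomized algorithm uses at most $T$ evaluations in expectation on every realization of \eqref{eqn:hard}. We interrupt it, and return $0$, if it requests more than $T'$ evaluations. By Markov's inequality this happens with probability at most $\frac14$, so the mean squared error increases by at most $\frac14\|x^\dag\|^2$. After adding dummy evaluations, Corollary \ref{cor:risk} applies for each value of the random seed. Thus the mean squared error of the original algorithm, averaged over the realizations, is at least $\frac14\|x^\dag\|^2$. Some realization attains this bound. Lemma \ref{lem:family} and \eqref{eqn:normx} complete the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:main}]
Let $d'=\min\{d,n,L^2/\eps^2\}$, so that the minimum in the statement equals $\sqrt{nd'}\,\eps$. On the whole class we have $d_G\le2d'$ by \eqref{eqn:d-bounds}, and $\rho\le L^{2\nu}W$. Theorems \ref{thm:error} and \ref{thm:upper} give the upper bound, because $n\ell^3$ is of lower order as $\delta\to0^+$. The problems of Theorem \ref{thm:lower} with $d'$ in place of $d$ belong to the class. By \eqref{eqn:lower}, an order optimal algorithm of worst case expected cost $T$ satisfies
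\[
n+T\ge\frac{\sqrt{nd'}\,\eps}{204\,(2C_0)^{1/(2\nu)}}\big(W/\delta\big)^{\frac1{1+2\nu}}.
\]
For small $\delta$ the right side exceeds $2n$, which gives the lower bound.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:compact}(ii)]
Choose an orthogonal projection $Q$ of finite rank with $\|G_i(I-Q)\|\le\eps/2$ for all $i$. Let $\tilde F_i$ be the random operators \eqref{eqn:hard} for $d=1$ and accuracy $\eps/2$, so that $\|\tilde F_i\|\le\eps/2$. Embed $V$ in $X$ orthogonally to the range of $Q$, and in $Y$ orthogonally to the ranges of all $G_iQ$. Then $F_i=G_iQ+\tilde F_i$ satisfies $\|F_i-G_i\|\le\eps$. Moreover, $F^*F$ agrees with $\tilde F^*\tilde F$ on $V$, so the solution, the data and the source element are unchanged. An evaluation of $F_i$ can be simulated by one of $\tilde F_i$. Hence the proof of Theorem \ref{thm:lower} applies.
\end{proof}

\section{Concluding remarks}\label{sec:conc}

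We have determined, up to constants and for small noise, how many evaluations a learned model can save in the regularization of a system of nonlinear equations. When the model serves as a preconditioner and its proposals are tested against the true equations, it affects the cost but not the error bound. Whether its benefit combines with that of sampling is governed, in the minimax sense, by the effective dimension.

The results have several limitations. First, computations with $G$ are not counted. This strengthens the lower bound, but our method needs the numbers $d_i$ and one linear solve with a shift of $G'(x_k)^*G'(x_k)$ per sampled equation. We have not optimized the constants or tested the method numerically. Second, the lower bound uses operators of very large finite rank, and cheaper methods may exist when $Y$ has small dimension or the singular values decay at a prescribed rate. Finally, the cases $\nu>\frac12$ and $\eta_F\ge1/\sqrt2$ are not covered.

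\appendix
\section{Auxiliary estimates}\label{app}

\subsection{Proof of Lemma \ref{lem:vr}}\label{app:vr}

Let $\theta=\min\{\frac12,\sqrt{n\sigma/(3\Lambda)}\}$ and $R=\lceil8/\theta\rceil$. A \emph{run} starts from a vector $p_0$, sets $u=p_0$, and performs $R$ epochs. Epoch $s$ computes $Hp_{s-1}$, and then repeats $n$ times the update
\[
u\leftarrow u-\frac1{3\Lambda\theta}P^{-1}\hat g,\qquad\hat g=Hp_{s-1}-g+\theta\hat H(u-p_{s-1}),
\]
each time with a fresh copy of $\hat H$. It ends by setting $p_s=(1-\theta)p_{s-1}+\theta u_{\rm av}$, where $u_{\rm av}$ is the mean of the $n$ new values of $u$. The last value of $u$ is carried over to the next epoch. The run returns the mean of $p_1,\dots,p_R$. The procedure consists of six consecutive runs, the first starting from $0$. This gives the stated number of epochs.

Assume \eqref{eqn:vr-cond}. Let $h^*=H^{-1}g$ and $f(v)=\frac12\|v-h^*\|_H^2$, so that $\nabla f(v)=Hv-g$. It suffices to show that a run reduces $\E[f]$ by a factor of $4$. By Jensen's inequality, \eqref{eqn:vr-cond} implies $HP^{-1}H\le\Lambda H$, and hence $H\le\Lambda P$.

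Consider one update $u\mapsto u^+$, and write
\[
p=p_{s-1},\qquad b=(1-\theta)p+\theta u,\qquad b^+=(1-\theta)p+\theta u^+.
\]
Conditionally on the past, $\E[\hat g]=\nabla f(b)$ and $\E[\|\hat g-\nabla f(b)\|_{P^{-1}}^2]\le\Lambda\|b-p\|_H^2$. By $H\le\Lambda P$ and Young's inequality,
\begin{align*}
f(b^+)&\le f(b)+\theta\langle\nabla f(b),u^+-u\rangle+\tfrac12\Lambda\theta^2\|u^+-u\|_P^2\\
&\le f(b)+\tfrac1{4\Lambda}\|\hat g-\nabla f(b)\|_{P^{-1}}^2+\theta\langle\hat g,u^+-u\rangle+\tfrac32\Lambda\theta^2\|u^+-u\|_P^2.
\end{align*}
Since $\hat g=3\Lambda\theta P(u-u^+)$, the last two terms add up to
\[
\theta\langle\hat g,h^*-u\rangle+\tfrac32\Lambda\theta^2\big(\|u-h^*\|_P^2-\|u^+-h^*\|_P^2\big).
\]
Further, $\theta(h^*-u)=\theta(h^*-b)+(1-\theta)(p-b)$. As $f$ is a convex quadratic with $f(h^*)=0$,
\[
f(b)+\theta\langle\nabla f(b),h^*-u\rangle\le(1-\theta)\big(f(p)-\tfrac12\|b-p\|_H^2\big).
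\]
Because $\frac12(1-\theta)\ge\frac14$, the negative term absorbs the variance, and we obtain
\[
\E[f(b^+)]\le(1-\theta)f(p)+\tfrac32\Lambda\theta^2\big(\|u-h^*\|_P^2-\E[\|u^+-h^*\|_P^2]\big).
\]
The point $p_s$ is the mean of the $n$ points $b^+$ of epoch $s$. We average over each epoch, use convexity, and sum over the epochs. This gives
\[
\theta\sum_{s=1}^R\E[f(p_s)]\le f(p_0)+\frac{3\Lambda\theta^2}{2n}\|p_0-h^*\|_P^2\le f(p_0)+\frac\sigma2\|p_0-h^*\|_P^2\le2f(p_0).
\]
By convexity, the expected value of $f$ at the output of the run is at most $2f(p_0)/(\theta R)\le f(p_0)/4$.\qed

\subsection{Proof of Lemma \ref{lem:defl}}\label{app:defl}

Let $X_0$ be the range of $Q$, and let $X_1=X_0^\perp$. Applying $A^*A$ to a basis of $X_0$ costs $2nN$ evaluations. Afterwards $HQ$ and $QH=(HQ)^*$ are known for every $H=H_\beta$, and so are
\[
C=Q\,(QHQ|_{X_0})^{-1}Q,\qquad HC,\qquad Z=I-CH.
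\]
The operator $CH$ is the $H$-orthogonal projection onto $X_0$. Thus $QHZ=0$ and $Z^*HZ=HZ$. It follows that $\tilde H=HZ|_{X_1}$ is self-adjoint on $X_1$, with $\|v\|_{\tilde H}=\|Zv\|_H$. For $v\in X_1$ we have $(I-Q)Zv=v$, and hence $\tilde H\ge\beta I$.

The vector $\tilde g=g-HCg$ lies in $X_1$. With $v^*=\tilde H^{-1}\tilde g$, we have the $H$-orthogonal decomposition $H^{-1}g=Cg+Zv^*$. For $v\in X_1$ and $h=Cg+Zv$, therefore,
\begin{equation}\label{eqn:defl}
\|h-H^{-1}g\|_H=\|v-v^*\|_{\tilde H},\qquad\|\tilde g\|_{\tilde H^{-1}}=\|Zv^*\|_H\le\|g\|_{H^{-1}}.
\end{equation}
We compute $v$ by Lemma \ref{lem:vr} on $X_1$, applied to $\tilde H$ and $\tilde g$, with $P=I$, $\sigma=\beta$, $\Lambda=4\kappa\mu^2+2\beta$ and
\[
\hat Hv=(I-Q)A_i^*A_iZv+\beta v,\qquad i\text{ uniform on }\{1,\dots,n\}.
\]
Then $\E[\hat H]=\tilde H$, and the cost is at most $c(n+\mu\sqrt{n/\beta})$ evaluations. If $\mu\ge\eps$, Assumption \ref{ass:model} gives $\|A_i(I-Q)\|^2\le2\kappa\mu^2$. Hence
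\[
\E[\|\hat Hv\|^2]\le4\kappa\mu^2\|AZv\|^2+2\beta^2\|v\|^2\le\Lambda\|v\|_{\tilde H}^2.
\]
So \eqref{eqn:vr-cond} holds, and \eqref{eqn:defl} gives \eqref{eqn:solver} for $h=Cg+Zv$.\qed

\subsection{Proof of Lemma \ref{lem:haar}}\label{app:haar}

We use induction on the number of elementary queries. The assertion holds for the empty history. By Lemma \ref{lem:family}, the input of the algorithm is deterministic. Hence the history determines the next elementary query, including the map $U$ to which it is addressed. Its answer is a function of $U$ alone. Conditioning on this answer therefore preserves independence and the laws of the other maps.

For a query $Uh$, the only new information is $\xi=Uh'$, where $h'$ is the normalized component of $h$ in $\mathcal K_U^\perp$; if this component is zero, there is nothing to prove. The law of $U|_{\mathcal K_U^\perp}$ is invariant under composition from the right with the orthogonal maps of $\mathcal K_U^\perp$ that fix $h'$, and these do not change $\xi$. Thus, given $\xi$, the restriction of $U$ to $(\mathcal K_U+\mathbb Rh')^\perp$ is a Haar distributed map onto $(U\mathcal K_U+\mathbb R\xi)^\perp$. A query $U^*u$ is treated in the same way, since the inverse of a Haar distributed orthogonal map is Haar distributed.\qed

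\end{document}
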